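# Mining Multi-Label Samples with Diffusion Models: A Sharp Criterion for Corner Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-to-multi-label (S2M) sampling recovers the density of a joint class from single-class densities through a min–max formula. We ask what this formula generates when it guides a diffusion model. Even with exact scores and a smooth data density, the output can be singular: a positive fraction of the samples lands exactly on corners where decision boundaries meet. We give a necessary and sufficient condition for this collapse, covering curved boundaries, any number of positive and negative attributes, and the critical case. The same theorem covers the usual composition rule, which adds scores. With the standard stochastic sampler, an overlap of two classes collapses exactly at corners sharper than 90° under the min–max rule, and sharper than 60° under the product rule. For many independent Gaussian attributes, the min–max output approaches, in total variation, an unconditional sample whose negative coordinates are set to zero.

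## 1 Introduction

Conditional generators are often asked for combinations of attributes that were never annotated together. Cho et al. [1] showed that one positive label per instance can suffice. If $f_k$ is the density of class $k$ multiplied by its prior, then under a separability assumption

$$\Big(\min_{i\in I}f_i-\max_{j\in J}f_j\Big)^+ \tag{1}$$

is proportional to the density of data having all attributes in $I$ and none in $J$. They sample (1) by filtering a GAN, and they suggest diffusion models as a further application.

The direct way to use (1) in a diffusion model [2] is to apply it to the noised class densities and follow the resulting score. Some bias is expected, since (1) does not commute with noising. However, the formula becomes exact as the noise vanishes, so one might hope that the output is a reweighting of the joint class. Is it?

We show that the answer depends on the angles between decision boundaries. Near a sharp corner, the sampler approaches the joint class from outside, so slowly that the remaining noise cannot carry it in. It then ends on the corner. Our contributions are the following.

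- We characterize this *corner collapse* for both the min–max rule and the product rule. The criterion gives the least guidance scale that prevents it.
- We evaluate the criterion for linear attributes. Under the standard sampler and the min–max rule, two independent attributes give an output with a density, while three do not.
- We identify the entire output law in the limit of many independent attributes.

## 2 Related Work

**Composition of diffusion models.** Liu et al. [3] compose conditions by adding scores. Du et al. [4] explain why this is biased, and MCMC and Feynman–Kac correctors address the bias [4, 5]. Bradley et al. [6] and Alesiani et al. [7] give factorization conditions under which composition is exact. Our product rule, including its treatment of negation, is that of [7]. Blohm and Garg [8] study fuzzy-logic operators that approximate the minimum, and Soiffer et al. [9] study failures of extrapolation. We assume no factorization and determine exactly when the composed output has a density on the joint class.

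**Output laws under guidance.** For a single condition, strong guidance moves samples toward the edge of the class [10], and guided paths converge to convex class supports [11]. The closest result we know is [12], where a deterministic conjunction sampler for atomic data creates a new atom *above* a critical guidance strength. Here the data have a positive density, the sampler is stochastic, and singular mass appears *below* a critical strength.

**Related ideas.** The competition between a decay rate $t^a$ and noise of size $t^{1/2}$ is familiar from scaled Brownian bridges [13]. Correcting the most violated constraint is the relaxation method, and for the minimum our constant $\kappa$ is a local form of its condition number [14]. Our reduction to a positive eigenvector follows the standard analysis of copositive matrices [15]. Pushing only the lowest coordinate resembles the Atlas model [16].

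## 3 Methods

### 3.1 Problem Setting

Let $X$ have density $p$ on $\mathbb R^d$. It has attribute $k$ when $X\in A_k$. Fix disjoint index sets $I\ne\emptyset$ and $J$, and let $n=|I|+|J|$. For $k\in I$ put $\omega_k=1$ and $E_k=A_k$. For $k\in J$ put $\omega_k=-1$ and $E_k=\mathbb R^d\setminus\overline{A_k}$. The joint class is $K=\bigcap_kE_k$, assumed nonempty.

**Assumption 1.** The density $p$ is positive and locally Lipschitz. Each $A_k$ is open, has a nonempty $C^2$ boundary, and lies locally on one side of it. The normals of the boundaries passing through any one point are linearly independent.

Let $p_t=p*N(0,t\,\mathrm{Id})$ and $g_k(t,y)=\mathbb P(X\in A_k\mid X+\sqrt t\,\xi=y)$, where $\xi$ is an independent standard Gaussian. We study two rules, each with an associated matrix $\Sigma$:

$$
\begin{aligned}
\text{min–max:}\quad&h=\Big(\min_{i\in I}g_i-\max_{j\in J}g_j\Big)^+,&&\Sigma=\omega\omega^\top,\\
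\text{product:}\quad&h=\prod_{i\in I}g_i\prod_{j\in J}(1-g_j),&&\Sigma=\mathrm{Id}.
\end{aligned}
$$

An empty maximum is $0$. For the min–max rule, $p_th$ is exactly (1) applied to the noised class densities.

Fix a guidance scale $w\ge1$ and a noise parameter $\sigma>0$. The sampler $Y_t$ is indexed by the noise level $t$, which decreases from $T$ to $0$. In elapsed time $s=T-t$, it solves

$$dY=b\,ds+\sigma\,dW_s,\qquad b=\frac{1+\sigma^2}{2}\nabla\log(p_th^w). \tag{2}$$

The *standard sampler* has $w=\sigma=1$. Ties in a minimum or maximum are resolved by the smallest index. The initial law is any law on $\{h(T,\cdot)>0\}$.

An SDE with bounded Borel drift and constant nondegenerate noise has a unique strong solution [17]. By localization, (2) is defined until it leaves every compact subset of $\{t>0,\ h>0\}$. If this happens at a positive $t$, we say that the path *dies*. The output is $Y_0=\lim_{t\downarrow0}Y_t$ when the path survives and the limit exists. Let $\nu$ be its law, a subprobability measure.

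### 3.2 A Criterion for Corner Collapse

For $x\in\partial K$, let $S(x)=\{k:x\in\partial E_k\}$. Let $G(x)$ be the Gram matrix of the inward unit normals $a_k$ of $E_k$ at $x$, for $k\in S(x)$. Restricting $\Sigma$ to these indices, define

$$\kappa(x)=\max_{\mu\ge0,\ \mu\ne0}\frac{\mu^\top\Sigma\mu}{\mu^\top G(x)\mu},\qquad \mathcal C=\{x\in\partial K:\kappa(x)>(1+\sigma^2)w\}.$$

Vector inequalities are coordinatewise. Thus $x\in\mathcal C$ exactly when $(1+\sigma^2)wG(x)-\Sigma$ is not copositive. Since $\kappa(x)=1$ when $|S(x)|=1$, the set $\mathcal C$ consists of corners.

**Theorem 1.** *Under Assumption 1, the following hold for both rules.*

*(a) The restriction of $\nu$ to $\overline K\setminus\mathcal C$ is absolutely continuous. In particular, $\nu(\partial K\setminus\mathcal C)=0$.*

*(b) Let $U$ be an open set meeting $\mathcal C$. For every sufficiently small $t_0$, there is a nonempty open set $O\subseteq\{h(t_0,\cdot)>0\}$ such that, from any $Y_{t_0}\in O$, with probability at least $1/2$,*

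$$Y_0\in U\cap\partial K\qquad\text{and}\qquad \operatorname{dist}(Y_t,K)/\sqrt t\to\infty\quad(t\downarrow0).$$

The proof is in Appendix A.

**The resulting dichotomy.** For the product rule, and for the min–max rule with $J=\emptyset$, the function $h$ is positive everywhere. By Girsanov's theorem, $Y_{t_0}\in O$ then has positive probability whenever $t_0<T$. Hence, for every $T$ and every initial law,

$$\nu|_{\overline K}\text{ has a density}\quad\Longleftrightarrow\quad(1+\sigma^2)w\ge\sup_{x\in\partial K}\kappa(x). \tag{3}$$

For the min–max rule with $J\ne\emptyset$, take $t_0=T$. This gives (3) for all sufficiently small $T$ and every initial law of full support in $\{h(T,\cdot)>0\}$.

**Interpretation.** Near $x$, the posterior noise in the distances to the boundaries has correlation matrix $G(x)$. The product rule treats these noises as independent, and the min–max rule treats them as perfectly dependent. The matrix $\Sigma$ records this implicit assumption, and $\kappa$ measures how much it can overstate a variance. The distance to the corner then decays like $t^{(1+\sigma^2)w/(2\kappa)}$, which competes with $t^{1/2}$.

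**Practical consequences.** Reweighting endpoints cannot move collapsed samples into $K$, although it can discard them. Stopping slightly early does not repair them either, since the paths in (b) lie outside $\overline K$ for all small $t$.

## 4 Examples

### 4.1 Linear Attributes

**Proposition 1.** *Let $p=N(0,\mathrm{Id})$, and let the classes be half-spaces with linearly independent normals. For both rules, every $T$ and every initial law, $\nu(\overline K)=1$. Moreover, $\nu$ has a density if and only if $\kappa\le(1+\sigma^2)w$, where $\kappa$ is computed from all $n$ normals.*

The proof is in Appendix B. For two classes, let $\varphi$ be the interior angle of $K$, so that $G_{12}=-\cos\varphi$. Maximizing the quotient defining $\kappa$ gives the following values.

| Joint class | Rule | $\kappa$ | Standard sampler collapses |
|---|---|---|---|
| $A_1\cap A_2$ | min–max | $1/\sin^2(\varphi/2)$ | iff $\varphi<90^\circ$ |
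| $A_1\setminus A_2$ | min–max | $1$ | never |
| either of these | product | $\max\{1,(1-\cos\varphi)^{-1}\}$ | iff $\varphi<60^\circ$ |
| orthogonal normals | min–max | $\max\{\lvert I\rvert,\lvert J\rvert\}$ | iff $\lvert I\rvert\ge3$ or $\lvert J\rvert\ge3$ |
| orthogonal normals | product | $1$ | never |

For the positive octant in $\mathbb R^3$, the standard min–max sampler therefore has an atom at the origin. With $n$ orthogonal positive attributes and $\sigma=1$, min–max collapse disappears exactly when $w\ge n/2$.

### 4.2 Many Attributes

At a fixed guidance scale, collapse eventually takes almost all of the mass.

**Theorem 2.** *Let $X\sim N(0,\mathrm{Id}_n)$, $A_i=\{x_i>0\}$, $I=\{1,\dots,n\}$ and $J=\emptyset$. Run the min–max sampler from $Y_T\sim p_T$, with $\sigma=1$ and fixed $w\ge1$. Then, uniformly in $T\ge1$,*

$$\big\|\nu-\mathrm{Law}(X_1^+,\dots,X_n^+)\big\|_{\mathrm{TV}}\to0\qquad(n\to\infty).$$

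The proof is in Appendix B. The target is the law of $(|X_1|,\dots,|X_n|)$. The sampler instead behaves like the projection of an unguided sample onto $\overline K$, leaving about half of the requested attributes exactly on their decision boundaries.

## 5 Limitations

We treat exact scores, continuous time, deterministic labels and transversal boundaries. The deterministic sampler $\sigma=0$ is not covered. For general classes, Theorem 1 concerns only outputs in $\overline K$ and does not exclude paths that end elsewhere or die. It also gives no numerical lower bound on the total singular mass. Finally, an output with a density may still be biased.

## 6 Conclusion

The min–max formula identifies a joint class exactly, yet using it as diffusion guidance can put mass on a set of measure zero. One local quantity decides when this happens, both for this formula and for ordinary score addition. It also gives the exact guidance scale at which the singular mass disappears.

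## Appendix A. Proof of the Collapse Criterion

Write $\theta=(1+\sigma^2)w/2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\delta_k$ be the signed distance to $\partial E_k$, positive in $E_k$. It is $C^2$ near $\partial E_k$. Define

$$\psi_k(t,y)=\omega_k\sqrt t\,\Phi^{-1}(g_k(t,y)).$$

Once $x\in\partial K$ is fixed, $\psi,\delta,\omega,\Sigma$ are restricted to $S=S(x)$. We write $a$ for the matrix with rows $a_k$, so $G=aa^\top$ is positive definite. Positive constants $c,C$ may change between lines.

Lemmas 1 and 2 describe the drift. Lemmas 3 and 4 give part (a), and Lemmas 5 and 6 prepare part (b).

**Lemma 1.** *Fix $x\in\mathbb R^d$. For $(t,y)$ near $(0,x)$, we have $p_t=p+O(\sqrt t)$ and $\nabla p_t=O(1)$. If $x\notin\partial A_k$, then $g_k-\mathbf 1_{A_k}(x)$ and $\nabla g_k$ are $O(e^{-c/t})$. If $x\in\partial A_k$, then*

$$\psi_k=\delta_k+O(t),\qquad\nabla\psi_k=\nabla\delta_k+O(\sqrt t+|\delta_k|).$$

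*Proof.* The first two assertions follow from the local Lipschitz bound on $p$ and Gaussian tails.

For the last, drop the index $k$. Passing to the complement of $E$ changes the signs of $\psi$ and $\delta$, so assume $z=\delta(y)/\sqrt t\le0$. Put the nearest boundary point at the origin, with inward normal $e_d$. Then $y=\delta e_d$ and $\nabla\delta(y)=e_d$. Let $H=\{u_d>0\}$. For locally uniform constants $\rho,L$, the sets $E$ and $H$ differ inside $B(0,\rho)$ only where $|u_d|\le L|u'|^2$. Here $u=(u',u_d)$. We may assume $|\delta|\le\min\{\rho/4,1/(4L)\}$.

Let $f=p\mathbf 1_E$ and $f_t=f*N(0,t\,\mathrm{Id})$. The quantities $f_t(y)$ and $\sqrt t\nabla f_t(y)$ are the integrals of $f(\sqrt t\xi)$ and $f(\sqrt t\xi)(\xi-ze_d)$ against $N(ze_d,\mathrm{Id})$. Replacing $f$ by $p(0)\mathbf 1_H$ gives $p(0)\Phi(z)$ and $p(0)\phi(z)e_d$. The respective errors are $O(\sqrt t(1+|z|)^j\phi(z))$ for $j=0,1$, by the following bounds.

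- On $H\cap B(0,\rho)$, use $|p(\sqrt t\xi)-p(0)|\le C\sqrt t|\xi|$ and $\phi(\xi_d-z)\le\phi(z)e^{-\xi_d^2/2}$.
- On the symmetric difference inside the ball, $|\xi_d|\le L\sqrt t|\xi'|^2$. Thus $\phi(\xi_d-z)\le\phi(z)e^{|\xi'|^2/4}$, and integration in $\xi_d$ supplies a factor $\sqrt t$.
- Outside the ball, the contribution is $O(e^{-\rho^2/(4t)})$, whereas $\phi(z)\ge ce^{-\rho^2/(32t)}$.

Set $\eta=\sqrt t+|\delta|$. Divide by $p_t(y)=p(0)(1+O(\eta))$ and use $(1+|z|)\Phi(z)\le C\phi(z)$. For $g=f_t/p_t=\Phi(\psi/\sqrt t)$, this gives

$$g=\Phi(z)+O(\sqrt t\,\phi(z)),\qquad\sqrt t\nabla g=\phi(z)(e_d+O(\eta)).$$

For $u=O(\sqrt t)$ we have $\phi(z+u)=\phi(z)(1+O(\eta))$. Hence $\Phi^{-1}(g)=z+O(\sqrt t)$ and $\nabla\psi=\sqrt t\nabla g/\phi(\Phi^{-1}(g))=e_d+O(\eta)$. ∎

**Lemma 2.** *Fix $x\in\partial K$. Near $(0,x)$, wherever $h>0$,*

$$b=\frac\theta t\sum_{k\in S}\alpha_k\nabla\psi_k+O(1), \tag{4}$$

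*where $\alpha=\alpha(t,y)$ satisfies*

$$\alpha\ge0,\qquad r:=\psi+\Sigma\alpha\ge0,\qquad\alpha\cdot r\le nt. \tag{5}$$

*In particular, $\alpha\cdot\psi\le nt$. For the min–max rule, $\omega\cdot\alpha$ is continuous.*

*Proof.* We first delete the indices outside $S$. For the product rule, they contribute $O(1)$ by Lemma 1.

For the min–max rule, take $c$ from Lemma 1. On a smaller neighborhood, $g_k,1-g_k\ge e^{-c/(4t)}$ for $k\in S$. The minimum is therefore attained in $S$ if $I\cap S\ne\emptyset$, and likewise for the maximum. If both intersections are nonempty, deletion changes nothing. Otherwise, reading an empty minimum as $1$, the reduced rule is at least $e^{-c/(4t)}$ and has gradient $O(t^{-1/2})$. Deletion changes the rule and its gradient by $O(e^{-c/t})$. So in this case $h>0$, and $\nabla\log h$ changes by $O(1)$.

For the reduced min–max rule, write $h=\Phi(u)-\Phi(l)$, where

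$$u=\min_{i\in I\cap S}\psi_i/\sqrt t,\qquad l=\max_{j\in J\cap S}(-\psi_j)/\sqrt t.$$

An empty index set gives $u=\infty$ or $l=-\infty$. At the selected indices, put $\alpha_i=\sqrt t\phi(u)/h$ and $\alpha_j=\sqrt t\phi(l)/h$. Set all other entries to zero. This gives (4).

Let $m$ and $v$ be the mean and variance of a standard normal conditioned on $(l,u)$. Then $\omega\cdot\alpha=-\sqrt t\,m$, which is continuous. Since $l<m<u$, we have $r_k=\psi_k-\omega_k\sqrt t\,m\ge0$. Integration by parts gives

$$\alpha\cdot r=t\,\frac{(u-m)\phi(u)+(m-l)\phi(l)}h=t(1-v)\le t.$$

For the product rule, apply this calculation to each factor with $l=-\infty$. Finally, $\alpha\cdot\psi=\alpha\cdot r-\alpha^\top\Sigma\alpha\le nt$. ∎

**Lemma 3.** *Almost surely on $\{Y_0\in\partial K\}$, we have $\min_{k\in S(Y_0)}\psi_k(t,Y_t)<0$ for all sufficiently small $t$.*

*Proof.* Fix $x\in\partial K$, and choose $e$ with $ae=\mathbf 1$. Start the sampler at $(t_0,y)$ near $(0,x)$, with $\psi(t_0,y)\ge0$. Put $y^*=y+\sqrt{t_0}\,e$. By Lemma 1, for $t\le t_0$ and $|u-y^*|\le(|e|+1)\sqrt{t_0}$,

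$$\psi_k(t,u)+\nabla\psi_k(t,u)\cdot(y^*-u)=\delta_k(y)+(1+o(1))\sqrt{t_0}\ge0.$$

Here $o(1)$ is uniform as the neighborhood of $(0,x)$ shrinks, and $\delta_k(y)\ge-Ct_0$. Similarly, $B(y^*,\sqrt{t_0}/2)\subseteq K$. Lemma 2 now gives

$$b(t,u)\cdot(u-y^*)\le(\theta/t)\,\alpha\cdot\psi+1\le\theta n+1.$$

In the clock $(t_0-t)/t_0$, the process $V=|Y-y^*|^2/t_0$ starts at $|e|^2$ and has martingale part $2\sigma\sqrt V\,dB$. While $V<(|e|+1)^2$, its drift is at most $D=2(\theta n+1)+\sigma^2d$. By one-dimensional comparison [18, Theorem VI.1.1], it is dominated by the solution of $d\bar V=D\,ds+2\sigma\sqrt{\bar V}\,dB$ with the same initial value. With probability $c>0$, independent of $(t_0,y)$, this scaled squared Bessel process stays below $(|e|+1)^2$ on $[0,1]$ and ends below $1/4$. On that event, either there is no output or $Y_0\in K$. Thus $\mathbb P_{t_0,y}(Y_0\in\partial K)\le1-c$.

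Apply this bound at the first visit below level $1/m$ to $\{\psi\ge0\}$ within a small closed neighborhood of $x$, for $m=1,2,\dots$. By Lévy's zero–one law, paths that make all these visits almost surely do not end in $\partial K$. For each $S$, the interiors of countably many such neighborhoods cover $\{x\in\partial K:S(x)=S\}$. ∎

**Lemma 4.** *Almost surely on $\{Y_0\in\partial K\}$, we have $\kappa(Y_0)>2\theta$.*

*Proof.* Put $\beta_t=\sigma(W_{T-t}-W_T)$. Almost surely, $|\beta_t|=O(t^{2/5})$ and

$$\limsup_{t\downarrow0}\int_t^Ts^{-3/2}\,v\cdot\beta_s\,ds=\infty\quad\text{simultaneously for all }v\ne0. \tag{6}$$

Indeed, $\int_{1/m}^Ts^{-3/2}\beta_s\,ds$ is an isotropic Gaussian whose variance tends to infinity. Normalize it to be standard. The event that this sequence has a limit point in a given closed ball has positive probability, by Fatou's lemma. It has probability one by Blumenthal's law. Taking all rational balls proves (6).

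Fix a path with these properties that satisfies Lemma 3. Suppose that it ends at $x\in\partial K$ with $\kappa(x)\le2\theta$. The rest of the argument is deterministic, and $t$ is small.

Taking the scalar product of (4) with a vector $e$ satisfying $ae=\mathbf 1$, convergence of the path shows that

$$Q(t)=\theta\int_0^t\alpha(s,Y_s)\frac{ds}s$$

is finite. Its entries are nonnegative and nondecreasing. Put $\eta(t)=|Q(t)|+t^{2/5}$. Integrating (4) gives $|Y_t-x|\le C\eta(t)$. Lemma 1 then gives $\nabla\psi_k=a_k+O(\eta)$, and integrating again yields $Y_t-x=\beta_t-a^\top Q+O(\eta^2)$. Therefore $\psi=a\beta_t-GQ+O(\eta^2)$, and (5) implies

$$\Sigma\alpha\ge GQ-a\beta_t-C\eta^2\mathbf 1. \tag{7}$$

We first show that the error is integrable. Let $\mathcal E=Q^\top\Sigma Q$, so $0\le\mathcal E\le2\theta Q^\top GQ$. Since $Q\to0$ and $G$ is positive definite, (7) gives, almost everywhere,

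$$t\mathcal E'\ge2\theta Q^\top GQ-C|Q|(t^{2/5}+\eta^2)\ge\tfrac12\mathcal E+c|Q|^2-Ct^{4/5}.$$

Multiply by $t^{-3/2}$ and integrate, using $\mathcal E\ge0$. For a small $t_1>0$, we obtain

$$\int_0^{t_1}t^{-3/2}\eta(t)^2\,dt<\infty. \tag{8}$$

Next choose a direction $\mu$. For the product rule, minimize $\mu^\top G\mu$ over $\mu\ge0$ with $|\mu|=1$. For the min–max rule, Lemma 3 and (5) show that $\omega\cdot\alpha\ne0$ for small $t$. By continuity it has a constant sign $\varsigma$. Minimize $\mu^\top G\mu$ over the nonempty set $\{\mu\ge0:\omega\cdot\mu=\varsigma\}$.

In both cases $\mu^\top\Sigma\alpha\ge0$, so $q:=\mu^\top\Sigma Q\ge0$. Also, $\mu$ locally minimizes $\mu^\top G\mu/\mu^\top\Sigma\mu$ on the orthant. Its value $\lambda$ is at least $1/(2\theta)$, and differentiation in the coordinate directions gives $G\mu\ge\lambda\Sigma\mu$. Hence $\mu^\top GQ\ge q/(2\theta)$. By (7),

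$$(t^{-1/2}q)'\ge-\theta t^{-3/2}(a^\top\mu)\cdot\beta_t-Ct^{-3/2}\eta^2.$$

Integrate over $[t,t_1]$. By (8) and $q\ge0$, the integral in (6) is bounded above for $v=-a^\top\mu\ne0$. This is a contradiction. ∎

**Lemma 5.** *For the min–max rule, almost surely no path dies with $\int|b|\,ds<\infty$ at a point $(t_1,y_1)$, $t_1>0$, where the gradients of the $g_k$ attaining the minimum or maximum are linearly independent.*

*Proof.* We use McKean's logarithmic argument. At such a point the minimum equals the maximum. Let $S_1$ be the indices attaining this value, choose $k_0\in S_1$, and put $u=(g_k-g_{k_0})_{k\in S_1\setminus\{k_0\}}\in\mathbb R^m$, where $m\ge1$. Nearby, $h=H(u)$ with $H$ piecewise linear and positively homogeneous.

Let $D$ be the spatial Jacobian of $u$, and let $V=u^\top(DD^\top)^{-1}u$. These functions are smooth near $(t_1,y_1)$, and

$$\nabla V=2D^\top(DD^\top)^{-1}u+O(V),\qquad\Delta V=2m+O(\sqrt V),\qquad\partial_tV=O(\sqrt V).$$

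Thus $|\nabla V|^2=4V+O(V^{3/2})$. Euler's identity for $H$ gives $\nabla V\cdot\nabla\log h=2+O(V|\nabla\log h|)$. By Itô's formula, the drift of $\log V$ is at least

$$\frac{2\theta+\sigma^2(m-2)-C\sqrt V}{V}-C(1+|b|).$$

Since $2\theta+\sigma^2(m-2)\ge1$, the process $\log V+C\int(1+|b|)\,ds$ is a local submartingale in a small neighborhood. It cannot tend to $-\infty$, because a continuous local martingale cannot. Thus $V\not\to0$ on paths that remain there and have $\int|b|\,ds<\infty$. Take a countable cover for each $S_1$, and rational starting times. ∎

**Lemma 6.** *Suppose $\kappa=\kappa(x)>2\theta$, but $v^\top\Sigma v\le2\theta v^\top Gv$ whenever $v\ge0$ has a zero entry. Then there are $\mu>0$, $\gamma\in(0,1)$, an open cone $\Gamma\ni-\Sigma\mu$, a linear form $L$ and a quadratic form $F$ with the following properties, where $\zeta(\psi)=-\mu\cdot\psi$.*

*(i) On $\Gamma$, the quantities $\zeta$, $L$ and $|\psi|$ are positive and comparable. Also, $F(-\Sigma\mu)>0$ and $F<0$ on $\partial\Gamma\setminus\{0\}$.*

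*(ii) Write $\dot f=\theta\nabla f\cdot G\alpha$. If $\psi\in\Gamma$ and (5) holds, then*

$$\dot F\ge-\gamma F+c\zeta(\zeta+|\alpha|)-Ct,\qquad\dot L\le-c(\zeta+|\alpha|).$$

*Proof.* A maximizer $\mu$ in the definition of $\kappa$ has positive entries. Normalize it by $\mu^\top\Sigma\mu=1$. Stationarity gives $\Sigma\mu=\kappa G\mu$. Moreover,

$$v^\top\Sigma v\le2\theta v^\top Gv\quad\text{whenever }v^\top G\mu=0. \tag{9}$$

Otherwise $\Sigma-2\theta G$ would be positive definite on the plane spanned by $\mu$ and $v$. That plane contains a nonzero boundary point of the orthant, contrary to the hypothesis.

Decompose

$$\psi=-\zeta\Sigma\mu+Gv,\qquad\alpha=q\mu+u,\qquad v^\top G\mu=u^\top G\mu=0.$$

Put $V=v^\top Gv$ and $R=\mu\cdot r$. Then $R\ge c|r|$, $q=\zeta+R$, and $r=R\Sigma\mu+Gv+\Sigma u$. Hence $\alpha\cdot r=qR+u^\top Gv+u^\top\Sigma u$, and (5) gives

$$\dot\zeta=-\frac\theta\kappa(\zeta+R),\qquad\dot V=2\theta u^\top Gv\le2\theta(nt-\zeta R-u^\top\Sigma u).$$

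By Cauchy–Schwarz and (9),

$$V=v\cdot r-v^\top\Sigma u\le C\sqrt V\,R+\tfrac12V+\theta u^\top\Sigma u.$$

Let $\Gamma=\{\sqrt V<2\varepsilon\zeta\}$. For small $\varepsilon$, we get $V\le\theta\zeta R+2\theta u^\top\Sigma u$ on $\Gamma$. Therefore $\dot V\le-V-\theta\zeta R+Ct$.

Choose $\gamma\in(2\theta/\kappa,1)$, require $\varepsilon^2<\theta$, and set $F_0=\varepsilon^2\zeta^2-V$. On $\Gamma$,

$$\dot F_0+\gamma F_0\ge c\zeta(\zeta+R)-Ct.$$

Finally, let $\ell(\psi)=\mathbf 1^\top G^{-1}\psi$. Then $\dot\ell=\theta\|\alpha\|_1$ and $|\ell|\le C\zeta$ on $\Gamma$, so

$$\zeta\dot\ell+\dot\zeta\ell+\gamma\zeta\ell\ge\theta\zeta\|\alpha\|_1-C\zeta(\zeta+R).$$

For sufficiently small $\varepsilon'>0$, the forms $F=F_0+\varepsilon'\zeta\ell$ and $L=\zeta-\varepsilon'\ell$ satisfy (i) and (ii). ∎

**Proof of Theorem 1.**

(a) Lemma 4 gives $\nu(\partial K\setminus\mathcal C)=0$. A path ending in $K$ stays, below some small rational noise level, in a rational ball with closure in $K$. The drift is bounded there by Lemma 1. Girsanov's theorem and a countable union show that $\nu|_K$ is absolutely continuous.

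(b) Choose $x\in U\cap\mathcal C$ with $|S(x)|$ minimal. By linear independence of the normals, every nonempty proper subset of $S(x)$ equals $S(x')$ for points $x'\in\partial K$ arbitrarily close to $x$. Minimality and continuity of the normals therefore give the hypothesis of Lemma 6.

Work in a small ball $B(x,\rho)$ whose closure lies in $U$ and in every $E_k$ with $k\notin S$. Put $\chi=\delta(Y_t)$ and use the clock $\tau=-\log t$. By Lemmas 1 and 2 and Itô's formula, $\chi$ has quadratic variation rate $O(t)$ and drift

$$\theta G\alpha+O\big((\rho+\sqrt t)|\alpha|+t\big).$$

Start at level $t_0$ with $\chi\in\Gamma$ and $F(\chi)>4t_0^\gamma$. Stop when the path leaves the ball, dies, or reaches $F(\chi)=t^\gamma$. Until then, Lemma 6(i) keeps $\chi/|\chi|$ in a compact subset of $\Gamma$, and $\zeta^2\ge ct^\gamma$. Hence $t/\zeta^2$ is uniformly small and $\psi=\chi+O(t)\in\Gamma$.

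Apply Lemma 6(ii) at $\psi$, and then pass to $\chi$. The additional drift terms are $O((\rho+\sqrt t)\zeta|\alpha|+t|\alpha|+t)$ for $F$, and $O((\rho+\sqrt t)|\alpha|+t)$ for $L$. For small $\rho$ and $t_0$ they are absorbed, giving

$$\operatorname{drift}F(\chi)\ge-\gamma F+c\zeta^2,\qquad\operatorname{drift}L(\chi)\le-c(\zeta+|\alpha|). \tag{10}$$

The quadratic variation rate of $F(\chi)$ is at most $Ct\zeta^2$. Thus $\Lambda=t^\gamma/F(\chi)$ has drift at most

$$\Lambda\frac{\zeta^2}F\Big(-c+\frac{Ct}F\Big)\le0,$$

because $t/F\le t_0^{1-\gamma}$. It is a nonnegative local supermartingale starting below $1/4$, so it reaches $1$ with probability at most $1/4$.

To choose the starting point, take $y$ within $O(\zeta_0)$ of $x$ with $\delta(y)=\zeta_0(-\Sigma\mu+\varepsilon''\mathbf 1)$. For small fixed $\varepsilon''>0$, this vector lies in $\Gamma\cap\{F>0\}$. For the min–max rule, $\Sigma\mu=\pm\omega$, so $\delta_i(y)+\delta_j(y)>0$ for all $i\in I\cap S$ and $j\in J\cap S$. Consequently, for fixed $\zeta_0>0$ and all small $t_0$, we have $h(t_0,y)>0$ and $F(\delta(y))>4t_0^\gamma$. Let $O$ be a small neighborhood of $y$ on which these conditions persist.

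Since $L\ge0$, (10) gives, up to the stopping time,

$$\mathbb E\int(\zeta+|\alpha|)\,d\tau\le C\zeta_0. \tag{11}$$

By (4), the expected maximal displacement of $Y$ is $O(\zeta_0+\sqrt{t_0})$. Taking $\zeta_0$ and then $t_0$ small makes the probability of leaving the ball at most $1/4$. Death before the other stopping events has probability zero by Lemma 5. Indeed, (11) gives $\int|b|\,ds<\infty$, and the relevant gradients have indices in $S$ and are independent by Lemma 1.

With probability at least $1/2$, the path is therefore never stopped. By (11) it converges, and its limit has $\zeta=0$. Since $|\chi|\le C\zeta$, we obtain $\delta(Y_0)=0$, so $Y_0\in U\cap\partial K$. Finally,

$$\operatorname{dist}(Y_t,K)\ge\max_{k\in S}(-\chi_k)\ge c\zeta\ge ct^{\gamma/2},$$

and $\gamma<1$. ∎

## Appendix B. Proofs for Gaussian Data

**Proof of Proposition 1.** Write $E_k=\{x:a_k\cdot x>c_k\}$ and $M=Y/(1+t)$. The posterior of $X$ is $N(M,\frac t{1+t}\mathrm{Id})$, so $\psi_k=\sqrt{1+t}\,(a_k\cdot M-c_k)$. The calculation in Lemma 2 gives (5) globally, with all $n$ indices, and

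$$(1+t)\,dM=\Big(\frac{1-\sigma^2}2M+\frac{\theta\,a^\top\alpha}{t\sqrt{1+t}}\Big)ds+\sigma\,dW. \tag{12}$$

Choose $x^*$ with $a_k\cdot x^*=c_k+1$ for all $k$. Then $\alpha\cdot a(M-x^*)\le nt-\|\alpha\|_1$. Thus $V=1+|M-x^*|^2$ has drift at most $CV-c|\alpha|/t$. The process $e^{-Cs}V+c\int e^{-Cs}|\alpha|t^{-1}ds$ is a nonnegative local supermartingale. Hence, almost surely, $M$ is bounded and $\int|\alpha|\,dt/t<\infty$.

The path therefore converges, and it survives by Lemma 5 (or because $h>0$, for the product rule). By (5), $\psi_k^-\le\|\alpha\|_1$, so its limit lies in $\overline K$.

In the coordinate $M$, the set $\{h>0\}$ is convex, open and independent of $t$. Girsanov's theorem shows that the set $O$ in Theorem 1 is reached with positive probability. All $n$ boundaries meet, and $\kappa(x)$ is largest where they do. Theorem 1 gives the equivalence. ∎

**Proof of Theorem 2.** Use the new clock $s=1/(1+t)$. By (12), $M=B+Q$, where $B$ is standard Brownian motion on $[0,1]$ and $Q=0$ until $s_0=1/(1+T)$. Let $m(s)=\min_iM_i(s)$. After $s_0$, only a coordinate attaining this minimum is pushed: its $Q_i$ increases at rate $w(\phi/\Phi)(m/\sqrt{1-s})/\sqrt{1-s}$. The bounds $z^-\le\phi(z)/\Phi(z)\le z^-+1$ give

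$$\frac{wm^-}{1-s}\le\sum_iQ_i'\le\frac{w(m^-+\sqrt{1-s})}{1-s}. \tag{13}$$

Put $\ell=\log n$. By Girsanov's theorem, switching off the drift before time $\ell^{-2/3}$ costs relative entropy at most $C\int_0^{\ell^{-2/3}}(1+s\ell)\,ds=o(1)$. By Pinsker's inequality, we may assume $s_0\ge\ell^{-2/3}$.

Define $u$ by $n\Phi(-u)=2\ell^4$, so $u\sim\sqrt{2\ell}$. Divide $[0,1]$ into $\lceil\ell^5\rceil$ equal cells. With probability $1-o(1)$, all of the following hold.

1. $|B_i(s)|\le2\sqrt\ell$ for all $i$ and $s$.
2. On each cell, every $B_i$ stays within $3\ell^{-2}$ of its value at the left endpoint.
3. At each positive grid time $s$, at least $\ell^4$ coordinates satisfy $B_i(s)\le-u\sqrt s$.
4. At each grid time $s\ge\ell^{-2/3}/2$, every coordinate with $B_i(s)\le-u\sqrt s+7\ell^{-2}$ satisfies $B_i(1)-B_i(s)<u\sqrt s/2$.
5. $|B_i(1)-B_i(1-v)|\le v^{2/5}$ for all $i$ and $v\le n^{-10}$.

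Events 1, 2 and 5 follow from the reflection principle and union bounds, using dyadic intervals for 5. Event 3 follows from the Chernoff bound. For event 4, we have $\Phi(-u+7\ell^{-2}/\sqrt s)\le2\Phi(-u)$. Independence of increments then bounds its failure probability by $C\ell^9e^{-c\ell^{1/3}}$.

Work on these events, and set $Z_i(s)=B_i(1)+Q_i(s)$. We show that coordinate $i$ is pushed only while $Z_i<0$.

*Before $s_1=1-n^{-10}$.* Event 1 and (13) give $\sum_iQ_i(s_1)\le w(20\ell^{3/2}+2)\le\ell^2$ for large $n$. Let $s\in[s_0,s_1]$ lie in the cell starting at $s'$. One of the coordinates in event 3 has $Q_i(s_1)\le\ell^{-2}$, so $m(s)\le-u\sqrt{s'}+4\ell^{-2}$. If $i$ attains the minimum at time $s$, then $B_i(s')\le-u\sqrt{s'}+7\ell^{-2}$. Events 2 and 4 give

$$Z_i(s)=m(s)+B_i(1)-B_i(s)\le-u\sqrt{s'}/2+7\ell^{-2}<0.$$

*After $s_1$.* Put $v=1-s$ and $D=\max_i(-Z_i)$. Then $D$ is nonincreasing, $D(s_1)\le2\sqrt\ell$, and $|Z_i-M_i|\le v^{2/5}$. At most $\ell^2$ coordinates have $Q_i(s_1)>1$. By event 3 at time $1$, we can therefore choose $k=\lceil20w\rceil$ coordinates with $-Z_i(s_1)\ge\sqrt\ell\ge D(s_1)/2$. Let $H$ be the sum of $-Z_i$ over them.

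As long as $D\ge4v^{2/5}$, any coordinate being pushed has $-Z_i\ge D-2v^{2/5}\ge D/2$. Between pushes, $Z_i$ is constant and $D$ does not increase. All $k$ chosen coordinates thus retain $-Z_i\ge D/2$, so $kD/2\le H\le kD$. By (13),

$$-\frac{dH}{ds}\le\frac{2wD}v\le\frac H{5v}.$$

It follows that $D\ge H/k\ge\sqrt\ell\,(n^{10}v)^{1/5}>4v^{2/5}$. By continuity, the condition $D\ge4v^{2/5}$ never fails. In particular, every pushed coordinate has $Z_i<0$.

We conclude that $Q_i(1)\le B_i(1)^-$ for every $i$, so the total push is finite. After $s_1$, its rate is at least $wD/(2v)$ by (13). Since $D$ is monotone, this forces $D\to0$. Hence $Q_i(1)=B_i(1)^-$ and

$$Y_0=M(1)=\big(B_1(1)^+,\dots,B_n(1)^+\big).$$

None of the probability bounds depends on $T$. ∎
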